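# A One-Step Analysis of the Modified Extended ν-SVC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda's modified algorithm for Extended ν-SVC solves a sequence of linear programs (LPs). For the nonconvex case, where the optimal value is nonnegative, Takeda showed that it terminates finitely and that its output is a local minimizer if it is the unique, nondegenerate solution of the last LP. We derive both statements from one inequality for a single iteration, without KKT theory. Local optimality requires only that the last LP determine the weight vector uniquely. Termination holds for any choice of basic optimal solutions when the optimal value is positive. When it is zero, an iterate of value zero has to be kept. This convention is implicit in the original proof, and an example shows that it cannot be omitted.

**Key words.** extended ν-SVC, conditional value-at-risk, nonconvex programming, finite termination, local optimality

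## 1 Introduction

Extended ν-SVC, due to Perez-Cruz et al. [6], enlarges the admissible parameter range of ν-support vector classification by constraining the weight vector to the unit sphere. It is equivalent to the conditional value-at-risk (CVaR) model of Gotoh and Takeda [4], and for small ν it is nonconvex.

For this case, Takeda [8] proposed to replace the sphere by a tangent hyperplane, solve the resulting LP, and normalize its solution; see also [9, 10]. The analysis in [8] has two separate parts. Finite termination is proved by counting basic solutions, following [11]. Local optimality is proved, following [4], by means of KKT multipliers, strict complementarity and a perturbation estimate, under uniqueness and nondegeneracy assumptions.

Related iterations have been studied elsewhere. Späth and Watson [7] used the same recursion to minimize an ℓ₁ objective on the sphere, where it reaches a critical point in finitely many steps [12]. For maximizing a smooth convex function over a polytope, uniqueness in the linearized problem is a known sufficient condition for local optimality; see Aktas and Kroer [1, Appendix A]. Two further results are close in spirit to our argument. Mangasarian [5] showed that a unique LP solution survives small changes of the cost vector. Felzenszwalb, Klivans and Paul [3, Theorem 20] showed that iterated linear optimization over the elliptope returns to a vertex in one step from any nearby point.

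In this paper, we obtain local optimality from the same two facts that give termination: an iteration lands in a fixed finite set, and it multiplies the objective value by at most the cosine of the angle through which the weight vector turns. Under uniqueness, these facts force an iteration started near the output to return to the output's weight vector. Since an iteration never increases the objective value, the starting point cannot have been better than the output. The separate KKT analysis therefore disappears, and with it the nondegeneracy assumption.

## 2 The Nonconvex Problem and Its Linearization

Let $\boldsymbol v_i\in\mathbb R^r$ and $y_i\in\{\pm1\}$, $i\in M:=\{1,\dots,m\}$, be the feature vectors and labels, and let $\beta=1-\nu<1$. We collect the variables in $\boldsymbol d=(\boldsymbol w,b,\alpha,\boldsymbol z)\in\mathbb R^n$, where $n=r+m+2$. The component $\boldsymbol w$ is called the *weight vector* of $\boldsymbol d$. The weight vectors of $\bar{\boldsymbol d},\boldsymbol d^+,\boldsymbol d_k,\boldsymbol g$ are written $\bar{\boldsymbol w},\boldsymbol w^+,\boldsymbol w_k,\boldsymbol w_g$, and so on.

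Define the linear function

$$q(\boldsymbol d):=\alpha+\frac1{(1-\beta)m}\sum_{i\in M}z_i,$$

and abbreviate the homogeneous inequalities

$$z_i+y_i(\langle\boldsymbol w,\boldsymbol v_i\rangle+b)+\alpha\ge0,\qquad z_i\ge0,\qquad i\in M,$$

as $V\boldsymbol d\ge\boldsymbol 0$. Extended ν-SVC, called β-SVC in [8], is the problem

$$\min\ q(\boldsymbol d)\quad\text{subject to}\quad\boldsymbol d\in S:=\{\boldsymbol d: V\boldsymbol d\ge\boldsymbol 0,\ \|\boldsymbol w\|=1\}.\tag{1}$$

**Throughout, we assume that the optimal value $\theta$ of (1) is nonnegative.** This is the nonconvex case $\beta\in[\bar\beta,1)$ of [8].

The linearization of (1) at a unit vector $\boldsymbol u$ is

$$\mathrm{LP}(\boldsymbol u):\qquad\min\ q(\boldsymbol d)\quad\text{subject to}\quad V\boldsymbol d\ge\boldsymbol 0,\quad\langle\boldsymbol u,\boldsymbol w\rangle=1.$$

Its feasible points are positive multiples of points of $S$, so its objective is bounded below by $0$. A feasible point is *basic* if $n$ linearly independent constraints are active at it.

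The only result we quote is the fundamental theorem of linear programming [2, Theorems 2.6 and 2.8]: *an LP in $n$ variables that is feasible, is bounded below, and has a constraint matrix of rank $n$ has a basic optimal solution.*

## 3 Analysis of the Modified Extended ν-SVC Algorithm

In our notation, the method of [8] reads as follows.

**Algorithm**

- **Step 0.** Take a unit vector $\boldsymbol w_0$ and set $k=0$.
- **Step 1.** Find a basic optimal solution $\bar{\boldsymbol d}$ of $\mathrm{LP}(\boldsymbol w_k)$.
- **Step 2.** If $\bar{\boldsymbol w}=\boldsymbol w_k$, stop with $\boldsymbol w^*:=\boldsymbol w_k$ and output $\bar{\boldsymbol d}$.
- **Step 3.** Set $\boldsymbol d_{k+1}:=\bar{\boldsymbol d}/\|\bar{\boldsymbol w}\|$, increase $k$ by one, and return to Step 1.

As in [8], we consider runs in which Step 1 can be carried out. The output in [8] is $\boldsymbol d_k$ rather than $\bar{\boldsymbol d}$. For $k\ge1$ this point is also optimal for $\mathrm{LP}(\boldsymbol w^*)$, since a better point with the same weight vector would, after rescaling, improve the preceding LP. Proposition 2 covers both outputs.

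Let $B$ be the set of points of $S$ at which $n-1$ linearly independent rows of $V$ vanish. Each choice of such rows defines a line through the origin, which meets $S$ at most twice. Hence **$B$ is finite**.

If $\boldsymbol d\in S$ and $\bar{\boldsymbol d}$ is a basic optimal solution of $\mathrm{LP}(\boldsymbol w)$, we call $\boldsymbol d^+:=\bar{\boldsymbol d}/\|\bar{\boldsymbol w}\|$ a *successor* of $\boldsymbol d$.

**Lemma.** *Every successor $\boldsymbol d^+$ of $\boldsymbol d\in S$ belongs to $B$ and satisfies*

$$q(\boldsymbol d^+)\le\langle\boldsymbol w,\boldsymbol w^+\rangle\,q(\boldsymbol d),\qquad 0<\langle\boldsymbol w,\boldsymbol w^+\rangle\le1.\tag{2}$$

*The inner product equals $1$ only if $\bar{\boldsymbol w}=\boldsymbol w$.*

*Proof.* At least $n-1$ of the $n$ independent constraints active at $\bar{\boldsymbol d}$ are rows of $V$, so $\boldsymbol d^+\in B$. From $\langle\boldsymbol w,\bar{\boldsymbol w}\rangle=1$ we get $\langle\boldsymbol w,\boldsymbol w^+\rangle=1/\|\bar{\boldsymbol w}\|$ and $\|\bar{\boldsymbol w}\|^2=1+\|\bar{\boldsymbol w}-\boldsymbol w\|^2$. Finally, $\boldsymbol d$ is feasible for $\mathrm{LP}(\boldsymbol w)$, so $q(\bar{\boldsymbol d})\le q(\boldsymbol d)$. Divide by $\|\bar{\boldsymbol w}\|$. ∎

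An iterate with $q(\boldsymbol d_k)=0$ is a global minimizer of (1) and an optimal solution of $\mathrm{LP}(\boldsymbol w_k)$. It is also basic, because the equality constraint is independent of the rows of $V$ that vanish at it. We adopt the following convention.

> **(Z)** If $k\ge1$ and $q(\boldsymbol d_k)=0$, then Step 1 returns $\boldsymbol d_k$.

This is vacuous when $\theta>0$. It is not stated in [8], but it is implied by the strict inequality $q(\boldsymbol d_k)>q(\bar{\boldsymbol d})$ used there at every nonfinal iteration [8, (8)]. Without such a convention, termination can fail when $\theta=0$ (Example 2).

**Proposition 1.** *If $\theta>0$, or if $\theta=0$ and (Z) is observed, the algorithm stops after at most $|B|+1$ LPs.*

*Proof.* If iteration $k\ge1$ does not stop, then $q(\boldsymbol d_k)>0$ and $\bar{\boldsymbol w}\ne\boldsymbol w_k$, so the Lemma gives $q(\boldsymbol d_{k+1})<q(\boldsymbol d_k)$. Thus $\boldsymbol d_1,\boldsymbol d_2,\dots$ are distinct points of $B$. ∎

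We now apply the Lemma to the points near the output.

**Proposition 2.** *Suppose that the algorithm stops with $\boldsymbol w^*$, and that all optimal solutions of $\mathrm{LP}(\boldsymbol w^*)$ have weight vector $\boldsymbol w^*$. Then each of them is a local minimizer of (1). In particular, the output is a local minimizer if it is the unique optimal solution of the last LP, whether or not it is degenerate.*

*Proof.* Let $\boldsymbol d^*$ be optimal for $\mathrm{LP}(\boldsymbol w^*)$. Take $\boldsymbol g\in B$ with $\boldsymbol w_g\ne\pm\boldsymbol w^*$, and put $c:=\langle\boldsymbol w^*,\boldsymbol w_g\rangle<1$. The point $\boldsymbol g+(1-c)\boldsymbol d^*$ is feasible for $\mathrm{LP}(\boldsymbol w^*)$. Its weight vector is not $\boldsymbol w^*$, so its value exceeds $q(\boldsymbol d^*)$. That is,

$$q(\boldsymbol g)>\langle\boldsymbol w^*,\boldsymbol w_g\rangle\,q(\boldsymbol d^*).$$

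Since $B$ is finite, every $\boldsymbol d\in S$ close enough to $\boldsymbol d^*$ satisfies $\langle\boldsymbol w,\boldsymbol w^*\rangle>0$ and

$$q(\boldsymbol g)>\langle\boldsymbol w,\boldsymbol w_g\rangle\,q(\boldsymbol d)\qquad\text{for all }\boldsymbol g\in B\text{ with }\boldsymbol w_g\ne\pm\boldsymbol w^*.\tag{3}$$

Such a $\boldsymbol d$ has a successor $\boldsymbol d^+$: the constraint matrix of $\mathrm{LP}(\boldsymbol w^*)$ has rank $n$, since Step 1 found a basic solution, and this rank persists for $\boldsymbol w$ near $\boldsymbol w^*$.

Comparing (2) with (3) gives $\boldsymbol w^+=\pm\boldsymbol w^*$, and $\langle\boldsymbol w,\boldsymbol w^+\rangle>0$ selects the plus sign. Hence $\boldsymbol d^+$ is feasible for $\mathrm{LP}(\boldsymbol w^*)$, and (2) together with $q(\boldsymbol d)\ge0$ yields

$$q(\boldsymbol d^*)\le q(\boldsymbol d^+)\le q(\boldsymbol d).\qquad∎$$

This completes the proof of both propositions of [8].

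**Remark.** For an output $\boldsymbol d^*$ with $q(\boldsymbol d^*)>0$, the hypothesis of Proposition 2 is also necessary. Suppose that $\boldsymbol d'$ is optimal for $\mathrm{LP}(\boldsymbol w^*)$ and $\boldsymbol w'\ne\boldsymbol w^*$. For $0<t\le1$, the point $(1-t)\boldsymbol d^*+t\boldsymbol d'$ has value $q(\boldsymbol d^*)$, and its weight vector has squared norm $1+t^2\|\boldsymbol w'-\boldsymbol w^*\|^2>1$. Normalization gives points of $S$ that are strictly better than $\boldsymbol d^*$ and tend to it as $t\to0$.

## 4 Examples

In both examples $r=2$, $m=4$ and $\beta=1/2$, so that $2q(\boldsymbol d)=2\alpha+\sum_i z_i$. We write $\boldsymbol w=(\xi,\eta)$.

**Example 1 (only the weight vector is unique).** Give the points $(\pm1,0)$ the label $+1$ and the points $(0,\pm1)$ the label $-1$. After minimization over $\boldsymbol z$,

$$2q=\max\{|\alpha+b|,|\xi|\}+\max\{|\alpha-b|,|\eta|\}.$$

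For $\boldsymbol w^*=(1,0)$, the optimal solutions of $\mathrm{LP}(\boldsymbol w^*)$ have $\boldsymbol w=\boldsymbol w^*$ and $b=\alpha\in[-1/2,1/2]$. The uniqueness assumption of [8] fails, but Proposition 2 applies.

**Example 2 (cycling without (Z)).** Let $\boldsymbol v_1=\boldsymbol v_2=(0,0)$, $\boldsymbol v_3=(1,0)$ and $\boldsymbol v_4=(-1,1)$, with labels $+1,-1,+1,+1$. Adding the constraints for the first two data points gives $2\alpha+z_1+z_2\ge0$, so $q\ge0$ on $S$.

Let $\boldsymbol g$ and $\boldsymbol h$ have $b=\alpha=0$ and $\boldsymbol z=\boldsymbol 0$, with weight vectors $(0,1)$ and $(1,1)/\sqrt2$, respectively. Both lie in $S$ and have value $0$, so $\theta=0$. At each of them, $n-1=7$ independent rows of $V$ vanish: the four bounds on $\boldsymbol z$, the constraints for the first two data points, and the constraint for the third or fourth.

Since $\langle\boldsymbol w_g,\boldsymbol w_h\rangle=1/\sqrt2$, the point $\sqrt2\,\boldsymbol h$ is a basic optimal solution of $\mathrm{LP}(\boldsymbol w_g)$, and $\sqrt2\,\boldsymbol g$ is one of $\mathrm{LP}(\boldsymbol w_h)$. An LP solver that makes these choices alternates between $\boldsymbol g$ and $\boldsymbol h$ forever.

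## 5 Concluding Remarks

For the nonconvex case, we derived both properties of the modified Extended ν-SVC algorithm from the finiteness of $B$ and inequality (2). The termination proof is the counting argument of [8, 11], with the case $\theta=0$ made explicit. The simplification lies in local optimality, which now follows from the same two facts and needs no multipliers, constraint qualification, strict complementarity or perturbation estimate. The resulting condition, uniqueness of the weight vector in the last LP, is necessary and sufficient whenever the output has positive value.
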